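\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Ent}{\operatorname{Ent}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\theoremstyle{remark}
\newtheorem*{rem}{Remark}

\begin{document}

\title[Talagrand inequality at second order]{A short proof of Talagrand inequality at second order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This note gives a short and self-contained proof of Tanguy's second order version of Talagrand inequality on the discrete cube $\{-1,1\}^n$ with the uniform measure. The proof applies to all real-valued functions and gives the constant $1$. It uses no semigroup, no hypercontractive estimate and no interpolation of norms. We solve the equation $\Delta u=f-\int f$ and apply, to each mixed derivative of $u$, a non-sharp logarithmic Sobolev inequality whose proof takes a few lines. Tanguy's alternative for the influences of Boolean functions follows. The same argument, combined with Gross's inequality, gives the version for the standard Gaussian measure.
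\end{abstract}

\maketitle

\section{Introduction}

Influences measure how much a Boolean function depends on each of its variables; we refer to \cite{Odo} for their theory and applications. Let $C_n=\{-1,1\}^n$ carry the uniform probability measure $\mu^n$, and write $\|\cdot\|_p$ for the norm of $L^p(\mu^n)$. If $\tau_i$ denotes the change of sign of the $i$-th coordinate, the discrete derivatives of $f:C_n\to\R$ are
\[
D_if=f\circ\tau_i-f\qquad\text{and}\qquad D_{ij}f=D_i(D_jf).
\]

\begin{defn}
Let $f:C_n\to\{0,1\}$. The influence of a coordinate $i$ is $I_i(f)=\|D_if\|_1$. Following \cite{Tan}, the influence of a couple $(i,j)$ is $I_{(i,j)}(f)=\frac12\|D_{ij}f\|_1$.
\end{defn}

In the Tribes example of Ben-Or and Linial \cite{BL}, the variance is of order one and every influence is of order $\log n/n$. Kahn, Kalai and Linial \cite{KKL} showed that this is extremal: every $f:C_n\to\{0,1\}$ has a coordinate with $I_i(f)\geq c\Var_{\mu^n}(f)\log n/n$, where $c>0$ is universal. Talagrand \cite{Tal} strengthened their result to a functional inequality. To state it, set
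\[
\Lambda(g)=\frac{\|g\|_2}{1+\log\big(\|g\|_2/\|g\|_1\big)}\quad\text{for } g\neq0,\qquad \Lambda(0)=0.
\]
The denominator is at least $1$, and $\Lambda(\lambda g)=\lambda\Lambda(g)$ for $\lambda>0$.

\begin{thm}[Talagrand]\label{thm.talagrand}
There is a universal constant $C$ such that, for every $f:C_n\to\R$,
\[
\Var_{\mu^n}(f)\leq C\sum_{i=1}^n\|D_if\|_2\,\Lambda(D_if).
\]
\end{thm}

The main theorem of \cite{Tan} is an analogue with second derivatives, in which the logarithm is squared. Sums over $i\neq j$ always run over ordered couples.

\begin{thm}[Tanguy]\label{thm.tanguy}
Fix $0<s_0<\frac1{128}$. There is a constant $C$ such that, for every $n\geq1$ and every $f:C_n\to\{0,1\}$,
\begin{equation}\label{eq.tanguy}
\Var_{\mu^n}(f)\leq C\bigg(\sum_{i=1}^n\|D_if\|_{1+e^{-2s_0}}^2+\sum_{i\neq j}\Lambda(D_{ij}f)^2\bigg).
\end{equation}
\end{thm}

Tanguy's proof expands the variance twice along the Bonami--Beckner semigroup. The shortest route known to us is that of Oleszkiewicz \cite{Ole}, in the form given at all orders by Przyby\l owski \cite[Section 4]{Prz}. It separates the first Fourier level, writes the remaining weight as an integral along the semigroup, and bounds the integrand by hypercontractivity. Han and Li \cite{HL} have since obtained more general inequalities, also through hypercontractivity.

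The purpose of this note is to give a simpler proof, which needs neither the semigroup nor any quoted inequality beyond those of Cauchy--Schwarz and Jensen. It yields the following statement.

\begin{thm}\label{thm.main}
For every $n\geq1$ and every $f:C_n\to\R$,
\begin{equation}\label{eq.main}
\Var_{\mu^n}(f)\leq\frac14\sum_{i=1}^n\|D_if\|_1^2+\frac{25}{32}\sum_{i\neq j}\Lambda(D_{ij}f)^2.
\end{equation}
In particular, since $\|\cdot\|_1\leq\|\cdot\|_{1+e^{-2s_0}}$, inequality \eqref{eq.tanguy} holds with $C=1$ for every $s_0>0$.
\end{thm}

\begin{rem}
The contribution here is the proof. Inequality \eqref{eq.main} itself also follows, with a better second constant, from \cite[Theorem 1.3]{HL}.
\end{rem}

The idea is that $\Lambda(g)$, before it is squared, bounds the $L^2$ norm of the solution of $\Delta h=g$ when $h$ is odd in two variables. Here $\Delta$ is the discrete Laplacian. The square of the logarithm then comes for free from Parseval's identity. As in \cite{Tan}, an alternative for influences follows.

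\begin{cor}\label{cor.kkl}
Let $f:C_n\to\{0,1\}$ and $V=\Var_{\mu^n}(f)$. Either some coordinate satisfies $I_i(f)\geq\sqrt{2V/n}$, or some couple with $i\neq j$ satisfies
\[
I_{(i,j)}(f)\geq\frac{V}{32}\Big(\frac{\log n}{n}\Big)^2.
\]
\end{cor}

Section \ref{two} contains the tools, with their proofs. Theorem \ref{thm.main} and Corollary \ref{cor.kkl} are proved in Section \ref{three}. Section \ref{four} treats the Gaussian measure, and Section \ref{five} compares the argument with earlier ones and extends it to other orders.

\section{Framework and tools}\label{two}

\subsection{Some facts about the Laplacian}
The functions $\chi_S(x)=\prod_{i\in S}x_i$, for $S\subset\{1,\dots,n\}$, form an orthonormal basis of $L^2(\mu^n)$. We write $f=\sum_S\hat f(S)\chi_S$. Observe that $D_i\chi_S=-2\chi_S$ if $i\in S$, and $D_i\chi_S=0$ otherwise. Thus the operator
\[
\Delta h=-\frac12\sum_{k=1}^nD_kh=\frac12\sum_{k=1}^n(h-h\circ\tau_k)
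\]
satisfies $\Delta\chi_S=|S|\chi_S$ and commutes with every $D_i$. By Parseval's identity and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq.energy}
\sum_{k=1}^n\|D_kh\|_2^2=4\int h\,\Delta h\,d\mu^n\leq4\|h\|_2\|\Delta h\|_2.
\end{equation}
We call $h$ \emph{odd in $x_i$} if $h\circ\tau_i=-h$. For $i\neq j$, any function $D_{ij}u=D_{ji}u$ is odd in $x_i$ and in $x_j$.

\subsection{Entropy}
Set $\Ent(h^2)=\int h^2\log h^2\,d\mu^n-\|h\|_2^2\log\|h\|_2^2$, with $0\log0=0$. The next lemma is classical. Its first part is Gross's logarithmic Sobolev inequality \cite{Gro} with a factor $2$ lost, which makes the usual induction immediate. Its second part is \cite[Lemma 2.3]{FS}.

\begin{lem}\label{lem.entropy}
Let $h:C_n\to\R$.
\begin{enumerate}
\item $\Ent(h^2)\leq\sum_{k=1}^n\|D_kh\|_2^2$.
\item If $\|h\|_2=1$, then $\log(1/\|h\|_1)\leq\frac12\Ent(h^2)$.
\end{enumerate}
\end{lem}

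\begin{proof}
(1) We use induction on $n$; both sides vanish for $n=0$. By homogeneity, assume $\|h\|_2=1$. The functions $h_\pm=h(\cdot,\pm1)$ on $C_{n-1}$ have $L^2$ norms $a$ and $b$ with $a^2+b^2=2$, and
\[
\Ent(h^2)=\tfrac12\big(\Ent(h_+^2)+\Ent(h_-^2)\big)+\tfrac12\big(a^2\log a^2+b^2\log b^2\big).
\]
By induction, the first term is at most $\sum_{k<n}\|D_kh\|_2^2$. Since $t\log t\leq t^2-t$, the second is at most
\[
\tfrac12(a^4+b^4)-1=1-a^2b^2\leq2-2ab=(a-b)^2\leq\|h_+-h_-\|_2^2=\|D_nh\|_2^2.
\]

(2) Apply Jensen's inequality to the probability measure $h^2\,d\mu^n$:
\[
\log\|h\|_1=\log\int_{\{h\neq0\}}\frac1{|h|}\,h^2\,d\mu^n\geq-\int h^2\log|h|\,d\mu^n=-\tfrac12\Ent(h^2).\qedhere
\]
\end{proof}

\section{Proof of Theorem \ref{thm.main}}\label{three}

\begin{prop}\label{prop.key}
If $h:C_n\to\R$ is odd in two distinct variables $x_i$ and $x_j$, then $\|h\|_2\leq\frac52\Lambda(\Delta h)$.
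\end{prop}

\begin{proof}
By homogeneity, assume $\|h\|_2=1$, and put $g=\Delta h$. By oddness,
\[
2g=(n+2)h-\sum_{k\neq i,j}h\circ\tau_k.
\]
The sum has $n-2$ terms, each of $L^1$ norm $\|h\|_1$, so the triangle inequality gives $\|g\|_1\geq2\|h\|_1>0$. Lemma \ref{lem.entropy} and \eqref{eq.energy} give $\log(1/\|h\|_1)\leq2\|g\|_2$. Using $1+\log t\leq t$, we conclude that
\begin{equation}\label{eq.key}
1+\log\frac{\|g\|_2}{\|g\|_1}\leq1+\log\frac{\|g\|_2}{2}+\log\frac1{\|h\|_1}\leq\frac12\|g\|_2+2\|g\|_2.
\end{equation}
This says that $1\leq\frac52\Lambda(g)$.
\end{proof}

Now let $f:C_n\to\R$ and set $u=\sum_{S\neq\emptyset}|S|^{-1}\hat f(S)\chi_S$, so that $\Delta u=f-\hat f(\emptyset)$. A set $S$ contains $|S|(|S|-1)$ couples $i\neq j$, hence
\[
\sum_{i\neq j}\|D_{ij}u\|_2^2=16\sum_{S\neq\emptyset}\frac{|S|-1}{|S|}\hat f(S)^2\geq8\sum_{|S|\geq2}\hat f(S)^2.
\]
Since $\Delta(D_{ij}u)=D_{ij}f$, Proposition \ref{prop.key} gives $\|D_{ij}u\|_2\leq\frac52\Lambda(D_{ij}f)$ for $i\neq j$. Moreover, $|\hat f(\{i\})|=\frac12|\int x_iD_if\,d\mu^n|\leq\frac12\|D_if\|_1$. Therefore
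\[
\Var_{\mu^n}(f)=\sum_{i=1}^n\hat f(\{i\})^2+\sum_{|S|\geq2}\hat f(S)^2\leq\frac14\sum_{i=1}^n\|D_if\|_1^2+\frac{25}{32}\sum_{i\neq j}\Lambda(D_{ij}f)^2.
\]
This proves Theorem \ref{thm.main}, and with it Theorem \ref{thm.tanguy}.\qed

\subsection{Proof of Corollary \ref{cor.kkl}}
Suppose that $I_i(f)<\sqrt{2V/n}$ for every $i$. The first term on the right of \eqref{eq.main} is then less than $V/2$. So there are $i\neq j$ such that $g=D_{ij}f$ satisfies $\Lambda(g)^2>V/(2n^2)$. Write $I=I_{(i,j)}(f)$. As $|g|$ takes its values in $\{0,1,2\}$,
\[
2I=\|g\|_1\leq\|g\|_2^2\leq4I.
\]
If $2I\geq1/n$, the conclusion holds because $(\log n)^2\leq n$ and $V\leq1$. Otherwise $\|g\|_2/\|g\|_1\geq(2I)^{-1/2}\geq\sqrt n$, so that
\[
\frac V{2n^2}<\Lambda(g)^2\leq\frac{16I}{(\log n)^2},
\]
which is the required bound.\qed

\section{Extension to a Gaussian setting}\label{four}

In this section, the norms, the entropy and $\Lambda$ refer to the standard Gaussian measure $\gamma_n$ on $\R^n$. Let $H^2(\gamma_n)$ be the space of functions in $L^2(\gamma_n)$ whose weak derivatives of orders one and two are in $L^2(\gamma_n)$. Polynomials are dense in it.

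We use some standard facts (see \cite{BGL}) about the operator $N=x\cdot\nabla-\sum_k\partial_{kk}$. Every polynomial is a finite orthogonal sum $f=\sum_kf_k$ of polynomials with $Nf_k=kf_k$, and $\|f_1\|_2=|\int\nabla f\,d\gamma_n|$. Also,
\begin{equation}\label{eq.gauss}
\int v\,Nw\,d\gamma_n=\int\nabla v\cdot\nabla w\,d\gamma_n\qquad\text{and}\qquad\partial_iN=(N+1)\partial_i.
\end{equation}
Finally, Gross's inequality \cite{Gro} states that $\Ent(h^2)\leq2\int|\nabla h|^2d\gamma_n$. We recover the Gaussian inequality of \cite{Tan} in the following form.

\begin{thm}\label{thm.gauss}
For every $f\in H^2(\gamma_n)$,
\[
\Var_{\gamma_n}(f)\leq\bigg|\int\nabla f\,d\gamma_n\bigg|^2+\frac92\sum_{i,j=1}^n\Lambda(\partial_{ij}f)^2.
\]
\end{thm}

\begin{proof}
The functional $\Lambda$ is continuous on $L^2(\gamma_n)$, so we may assume that $f$ is a polynomial. Put $u=\sum_{k\geq1}f_k/k$. By \eqref{eq.gauss},
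\[
\sum_{i,j=1}^n\|\partial_{ij}u\|_2^2=\int u\,N(N-1)u\,d\gamma_n\geq\frac12\sum_{k\geq2}\|f_k\|_2^2.
\]
Let $h=\partial_{ij}u$ and $g=\partial_{ij}f$, so that $g=(N+2)h$. It suffices to show that $\|h\|_2\leq\frac32\Lambda(g)$, and we may assume $\|h\|_2=1$.

For $\varphi(t)=t/\sqrt{t^2+\varepsilon}$, which is increasing and bounded by $1$ in absolute value,
\[
\|g\|_1\geq\int g\,\varphi(h)\,d\gamma_n=\int\varphi'(h)|\nabla h|^2d\gamma_n+2\int h\,\varphi(h)\,d\gamma_n.
\]
Letting $\varepsilon\to0$ gives $\|g\|_1\geq2\|h\|_1$. Part (2) of Lemma \ref{lem.entropy}, whose proof is valid for any probability measure, and Gross's inequality give
\[
\log(1/\|h\|_1)\leq\int h\,Nh\,d\gamma_n\leq\int hg\,d\gamma_n\leq\|g\|_2.
\]
Thus \eqref{eq.key} holds with $\frac12\|g\|_2+\|g\|_2$ on the right.
\end{proof}

\section{Further comments and remarks}\label{five}

\subsection{Links with earlier work}
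The proof in \cite{Prz} needs an integral formula for the Fourier tail, Bonami's inequality for a whole range of exponents, a comparison of $L^p$ norms, and the estimate of the resulting integral. One can also adapt Talagrand's original method \cite{Tal}. This needs a hypercontractive bound for low degree polynomials and a cut of the spectrum at a level depending on $\|g\|_2/\|g\|_1$. Here these steps are replaced by Lemma \ref{lem.entropy} and the line \eqref{eq.key}, with no parameter to choose or to integrate over. The logarithmic Sobolev inequality is equivalent to hypercontractivity \cite{Gro}; what we save is the passage from one to the other, and the need for the sharp constant.

The ingredients have a history. Falik and Samorodnitsky \cite{FS}, and Rossignol \cite{Ros}, obtained bounds on influences by applying the logarithmic Sobolev inequality to martingale differences. Kelman, Khot, Kindler, Minzer and Safra \cite{KKKMS} derived Talagrand's bound from it by random restrictions. Tanguy \cite[Section 3.1]{Tan} mentions an argument communicated by Oleszkiewicz, which reaches a conclusion similar to Corollary \ref{cor.kkl} from the spectral decomposition and the logarithmic Sobolev inequality. We have not seen that communication, and our description of \cite{Ole} follows \cite{Prz}.

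Bounding a variance by solving $\Delta u=f-\int f$ is the usual first step of H\"ormander's $L^2$ method; see \cite{BC}. The fact that negative powers of the generator gain powers of a logarithm goes back to Feissner \cite{Fei} and to Bakry and Meyer \cite{BM}; see \cite{CE} for its use in Talagrand inequality. Proposition \ref{prop.key} is an estimate of this kind. We have not found its direct proof in the literature.

\subsection{Other orders}
Let $1\leq d\leq n$, and write $D_J=\prod_{i\in J}D_i$. The same argument shows that, for every $f:C_n\to\R$,
\begin{equation}\label{eq.higher}
\sum_{|S|\geq d}\hat f(S)^2\leq\Big(\frac{5d}8\Big)^d\sum_{|J|=d}\frac{\|D_Jf\|_2^2}{\big[\frac d2+\log(\|D_Jf\|_2/\|D_Jf\|_1)\big]^d},
\end{equation}
where terms with $D_Jf=0$ are omitted. The case $d=1$ is Theorem \ref{thm.talagrand}. For general $d$, such bounds are due to \cite{Prz} for Boolean functions and to \cite{HL} for real-valued ones.

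To prove \eqref{eq.higher}, take $u=\sum_{S\neq\emptyset}|S|^{-d/2}\hat f(S)\chi_S$. Since $\binom kd\geq(k/d)^d$ for $k\geq d$,
\[
\sum_{|J|=d}\|D_Ju\|_2^2\geq(4/d)^d\sum_{|S|\geq d}\hat f(S)^2.
\]
Fix $J$, and let $h=D_Ju$ and $g=D_Jf=\Delta^{d/2}h$, normalized so that $\|h\|_2=1$. On the functions that are odd in each variable of $J$, we have $\Delta=m-K$, where $m=(n+d)/2$ and $Kv=\frac12\sum_{k\notin J}v\circ\tau_k$. The operator $K$ has norm at most $m-d$ in $L^1$, and $(m-z)^{-d/2}$ has nonnegative Taylor coefficients at $z=0$. Hence $\|h\|_1\leq d^{-d/2}\|g\|_1$.

Put $t=\|g\|_2^{2/d}$. Jensen's inequality gives $\int h\,\Delta h\,d\mu^n=\sum_S|S|\hat h(S)^2\leq t$, so $\log(1/\|h\|_1)\leq2t$ by Lemma \ref{lem.entropy} and \eqref{eq.energy}. Thus
\[
\frac d2+\log\frac{\|g\|_2}{\|g\|_1}\leq\frac d2\Big(1+\log\frac td\Big)+2t\leq\frac52\,t.
\]
Raising this to the power $d$, undoing the normalization and summing over $J$ gives \eqref{eq.higher}.

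\begin{thebibliography}{99}

\bibitem{BGL} D. Bakry, I. Gentil and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators}, Springer, 2014.

\bibitem{BM} D. Bakry and P.-A. Meyer, Sur les in\'egalit\'es de Sobolev logarithmiques I, II, in \emph{S\'eminaire de Probabilit\'es XVI}, Lecture Notes in Math. 920, Springer, 1982.

\bibitem{BC} F. Barthe and D. Cordero-Erausquin, Invariances in variance estimates, arXiv:1106.5985.

\bibitem{BL} M. Ben-Or and N. Linial, Collective coin flipping, robust voting schemes and minima of Banzhaf values, in \emph{Proc. 26th FOCS}, 1985, 408--416.

\bibitem{CE} D. Cordero-Erausquin and A. Eskenazis, Talagrand's influence inequality revisited, \emph{Anal. PDE} 16 (2023), 571--612.

\bibitem{FS} D. Falik and A. Samorodnitsky, Edge-isoperimetric inequalities and influences, \emph{Combin. Probab. Comput.} 16 (2007), 693--712; arXiv:math/0512636.

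\bibitem{Fei} G. F. Feissner, Hypercontractive semigroups and Sobolev's inequality, \emph{Trans. Amer. Math. Soc.} 210 (1975), 51--62.

\bibitem{Gro} L. Gross, Logarithmic Sobolev inequalities, \emph{Amer. J. Math.} 97 (1975), 1061--1083.

\bibitem{HL} G. Han and P. Li, High-order Talagrand and Eldan--Gross inequalities via Besov-type variance functionals, arXiv:2606.14876.

\bibitem{KKL} J. Kahn, G. Kalai and N. Linial, The influence of variables on Boolean functions, in \emph{Proc. 29th FOCS}, 1988, 68--80.

\bibitem{KKKMS} E. Kelman, S. Khot, G. Kindler, D. Minzer and M. Safra, Theorems of KKL, Friedgut, and Talagrand via random restrictions and log-Sobolev inequality, in \emph{Proc. 12th ITCS}, 2021, 26:1--26:17.

\bibitem{Odo} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{Ole} K. Oleszkiewicz, Boolean functions with small second-order influences on the discrete cube, in \emph{High Dimensional Probability IX}, Birkh\"auser, 2023.

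\bibitem{Prz} T. Przyby\l owski, KKL theorem for the influence of a set of variables, arXiv:2404.00084.

\bibitem{Ros} R. Rossignol, Threshold for monotone symmetric properties through a logarithmic Sobolev inequality, \emph{Ann. Probab.} 34 (2006), 1707--1725.

\bibitem{Tal} M. Talagrand, On Russo's approximate zero-one law, \emph{Ann. Probab.} 22 (1994), 1576--1587.

\bibitem{Tan} K. Tanguy, Talagrand inequality at second order and application to Boolean analysis, arXiv:1801.08931.

\end{thebibliography}

\end{document}
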